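# Acceleration in Kullback–Leibler Geometry Begins after √d Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms minimize a convex function of a probability vector by steps regularized with the Kullback–Leibler (KL) divergence. Two standard examples are entropic mirror descent, for objectives that are $L$-smooth relative to the entropy, and the KL proximal point method with parameter $L$. On the simplex in $\mathbb R^d$, both have error at most $L\log d/T$ after $T$ oracle calls. Their Euclidean counterparts can be accelerated by momentum. For entropy-smooth objectives, a recent lower bound excludes acceleration when $d\gtrsim T^2$.

We determine the oracle complexity of both problems in every dimension, up to logarithmic factors. We give a deterministic momentum method with error $\tilde O(Ld/T^3)$, which needs no assumption beyond those of the classical methods. We also show that every randomized method has error $\Omega\big(L\min\{1,T^{-1}\log(1+d/T^2)\}\big)$ for $T$ up to a constant multiple of $d$. Reaching accuracy $\varepsilon$ therefore takes $\tilde\Theta(\min\{L/\varepsilon,(dL/\varepsilon)^{1/3},d\})$ oracle calls.

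## 1 Introduction

The KL divergence is the usual way to measure a change in a probability distribution. It underlies multiplicative weight updates, KL-regularized policy updates, and many algorithms for mixture models and optimal transport. Two general convergence results support these methods. The KL proximal point method has error at most $L\log d/T$ on every convex objective (Chen and Teboulle, 1993). Mirror descent has the same guarantee when the objective is smooth relative to the entropy (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018).

In Euclidean geometry, momentum improves $1/T$ to $1/T^2$ for both gradient and proximal steps (Nesterov, 1983; Güler, 1992). Whether this carries over to Bregman divergences has been asked since relative smoothness was introduced. Dragomir et al. (2022) ruled it out when the divergence is chosen adversarially, which left the entropy open (Dragomir, 2021). Aguirre and Ostrovskii (2026) then proved an $\Omega(L/T)$ lower bound for entropy-smooth objectives in dimension $d=\Omega(T^2)$.

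That bound concerns the first $\sqrt d$ steps, while cutting-plane methods become effective only after about $d$ steps. For $\sqrt d\ll T\ll d$, to our knowledge, no method was known to beat $1/T$, and no lower bound excluded $1/T^2$. We therefore ask:

> *In dimension $d$, when does acceleration in KL geometry become possible, and what is the best rate?*

We answer this question for gradient and proximal oracles together. Our contributions are as follows.

- We propose the Centered Accelerated Level method (CAL). It reaches accuracy $\varepsilon$ with $O\big((dL/\varepsilon)^{1/3}\log^{4/3}(2dL/\varepsilon)\big)$ calls to either oracle. It allows convex constraints, and it needs neither bounded gradients nor an interior minimizer.
- We prove a lower bound for all randomized algorithms that matches this up to the logarithmic factor. In high dimension it also recovers the factor $\log d$, so there the classical methods are optimal up to an absolute constant.

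The optimal rates, up to logarithmic factors in the rates and thresholds, are:

| Number of calls | Optimal error | Attained by |
|---|---|---|
| $T\lesssim\sqrt d$ | $L/T$ | mirror descent, proximal point |
| $\sqrt d\lesssim T\lesssim d$ | $Ld/T^3$ | CAL |
| $T\gtrsim d$ | at most exponentially small in $T/d$ | cutting planes |

**Notation.** Let $d\ge2$. We write $\Delta$ for the probability simplex in $\mathbb R^d$, $\Delta^\circ$ for its relative interior, and $\nu$ for the uniform distribution. Operations and inequalities on vectors are coordinatewise. For $u\ge0$ and $y>0$, let
$$\mathrm{KL}(u\|y)=\sum_i\Big(u_i\log\frac{u_i}{y_i}-u_i+y_i\Big),\qquad \|v\|_y^2=\sum_i\frac{v_i^2}{y_i}.$$
The inequality $\log t\le t-1$ gives $\mathrm{KL}(u\|y)\le\|u-y\|_y^2$. The symbols $O,\Omega,\Theta$ hide absolute constants. A tilde also hides powers of $\log(2dL/\varepsilon)$.

## 2 Preliminaries

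We minimize a closed convex function $f:\Delta\to\mathbb R\cup\{+\infty\}$ that is finite somewhere in $\Delta^\circ$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. The algorithm knows $L>0$ and queries points $y\in\Delta^\circ$ in one of two models.

**Gradient model.** Here $f=g+\Psi$, where $\Psi$ is a known closed convex function. The unknown function $g$ is convex and continuous on $\Delta$, is differentiable on $\Delta^\circ$, and satisfies
$$g(u)\le g(y)+\langle\nabla g(y),u-y\rangle+L\,\mathrm{KL}(u\|y)\qquad(u\in\Delta,\ y\in\Delta^\circ).\tag{1}$$
The oracle returns $g(y)$ and $\nabla g(y)$.

**Proximal model.** No smoothness is assumed. The oracle returns
$$p=\arg\min_{u\in\Delta}\{f(u)+L\,\mathrm{KL}(u\|y)\}$$
and $f(p)$. The point $p$ lies in $\Delta^\circ$, and its optimality condition is
$$f(u)\ge f(p)+L\langle\log(y/p),u-p\rangle\qquad(u\in\Delta).\tag{2}$$
Rescaling $y$ changes neither $p$ nor (2), so in this model we may query any positive vector.

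In either model, let $N(d,\varepsilon)$ be the least $T$ for which some randomized algorithm with at most $T$ queries succeeds on every instance with probability at least $2/3$. Success means returning $\hat x\in\Delta$ with $f(\hat x)\le f^*+\varepsilon$. Computation between queries is unrestricted.

We use two classical upper bounds.

1. Started at $\nu$, mirror descent and the proximal point method have error at most $L\log d/T$ after $T$ calls in the respective models (Bauschke et al., 2017; Chen and Teboulle, 1993).
2. Suppose a convex function has oscillation at most $B$ on a compact convex set of dimension at most $d$. Then the center of gravity method finds an $\varepsilon$-minimizer with $O(d\log(2+B/\varepsilon))$ evaluations of the function and a subgradient (Bubeck, 2015, Theorem 2.1).

## 3 Centered Accelerated Level Method

By rescaling $f$, we assume $L=1$ in this section. Fix $\varepsilon\in(0,1]$ and put $\kappa=\varepsilon/(4\log d)$, so that $\kappa\le\varepsilon/2$.

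### 3.1 A Common Framework for Both Oracles

A *state* is a triple $(x,w,V)$ with $x>0$, $w\in\Delta$ and
$$f(w)+\mathrm{KL}(w\|x)\le V.$$
In the gradient model we also require $x=w$. Momentum acts on $x$, the candidate solution is $w$, and $V$ is a certified upper bound on $f(w)$.

One query at $\nu$ produces an initial state $(x_0,w_0,V_0)$ and a search region $Q$. A step from a state $(x,w,V)$ uses a weight $\tau\in(0,1/2]$ and a point $z\in Q$. It queries
$$y=(1-\tau)x+\tau z$$
and forms a closed convex function $a_y$, called a *cut*. After choosing a new point $z'\in Q$, it sets
$$y'=(1-\tau)x+\tau z',\qquad V'=(1-\tau)V+\tau a_y(z')+\tau^2\|z'-z\|_y^2,\tag{3}$$
and proposes a triple $(x',w',V')$. The remaining details depend on the oracle.

**Example 3.1 (Gradient model).** The cut is
$$a_y(u)=g(y)+\langle\nabla g(y),u-y\rangle+\Psi(u),$$
and the proposal is $x'=w'=y'$. For the initialization, let $m_0=\min_\Delta a_\nu$ and $Q_0=\{u\in\Delta:a_\nu(u)\le m_0+\log d\}$. Then set
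$$x_0=w_0=\arg\max_{u\in Q_0}\sum_i\log u_i,\qquad V_0=m_0+2\log d,\qquad Q=(1-\kappa)Q_0+\kappa x_0.$$

**Example 3.2 (Proximal model).** Let $p$ be the answer at $y$, and let $r=p/y$. Define $\omega(t)=1-t$ for $t\le1$ and $\omega(t)=-\log t$ for $t\ge1$. The cut is
$$a_y(u)=f(p)+\langle\log r,p\rangle+\langle\omega(r),u\rangle,$$
and the proposal is $w'=p$ and $x'=\max\{y',p\}$. For the initialization, let $w_0$ be the answer at $\nu$, and set
$$x_0=\nu,\qquad V_0=f(w_0)+\mathrm{KL}(w_0\|\nu),\qquad Q=\Delta+\kappa\nu.$$

### 3.2 Centered Accelerated Level Method

The last term in (3) is the obstacle to acceleration. It is large whenever $z$ moves in a coordinate where $y$ is tiny. We control it by keeping the iterate from becoming too small in the coordinates that a solution might still need.

**Definition 3.3 (Covering).** A vector $b>0$ *covers* a set $K\subseteq Q$ if $\sum_iu_i/b_i\le2d$ for every $u\in K$.

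Covering is preserved when $K$ shrinks, when $b$ increases, and under convex combinations of covering vectors.

The set $K$ will consist of the points of $Q$ that the cuts have not excluded. We need a rule that selects a point of $K$, covers $K$, and moves little as $K$ shrinks. Let $W=8\sqrt{d\log(2d)}$ and $\xi\sim\mathcal N(0,I_d)$. For a nonempty compact convex set $K\subseteq Q$, define
$$S_b(K)=\mathbb E\Big[\arg\max_{u\in K}\Big\{\sum_i\frac{\xi_iu_i}{\sqrt{b_i}}+\frac Wd\sum_i\log u_i\Big\}\Big].\tag{4}$$
The logarithmic term yields covering. The Gaussian average limits the total movement over $j$ steps to
$$R_j=2W\sqrt{\log(2j)}\,\log(2e/\kappa)=\tilde O(\sqrt d).$$

Algorithm 1 tries to reach a level $\ell$ within a tolerance $\delta$. Algorithm 2 searches over levels.

**Algorithm 1: Test$(\ell,\delta)$**

1. Set $(x,w,V)\leftarrow(x_0,w_0,V_0)$, $K\leftarrow Q$ and $\Gamma\leftarrow2\log d$.
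2. While $\Gamma>\delta$, run the following *phase*.
   - Let $n$ be the least positive integer with $n^3\Gamma\ge16R_{2n}^2$.
   - Set $\tau\leftarrow1/(2n)$, $b\leftarrow x$ and $z\leftarrow S_b(K)$.
   - Repeat $2n$ times:
     - Query $y=(1-\tau)x+\tau z$ and set $K\leftarrow\{u\in K:a_y(u)\le\ell\}$.
     - If $K=\emptyset$, return "too low". Otherwise set $z'\leftarrow S_b(K)$.
     - If $\|z'-z\|_b\le R_{2n}/n$, accept the proposal: $(x,w,V)\leftarrow(x',w',V')$.
     - Whether or not it was accepted, set $z\leftarrow z'$.
   - Set $\Gamma\leftarrow3\Gamma/4$.
3. Return $w$.

**Algorithm 2: CAL**

1. Initialize as in Section 3.1. Set $\gamma\leftarrow2\log d$, $m\leftarrow V_0-\gamma$ and $\hat x\leftarrow w_0$.
2. While $\gamma>\varepsilon/2$:
   - Run Test$(m+\gamma/2,\gamma/4)$.
   - If it returns a point, replace $\hat x$ by that point. Otherwise set $m\leftarrow m+\gamma/4$.
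   - Set $\gamma\leftarrow3\gamma/4$.
3. Output $\hat x$.

Several ingredients are known. The combination of momentum and level sets follows Lan (2015). Without the logarithmic term, (4) is the Steiner point, whose movement on nested sets was bounded by Bubeck et al. (2020). A $T^{-3}$ rate for Euclidean-smooth functions on an $\ell_1$ ball is the subject of a problem of Guzmán (2015); see Appendix A.2.

A result for a fixed norm does not suffice here. Restricting all coordinates to be at least $\varepsilon/d$ gives a Euclidean smoothness constant $d/\varepsilon$. A $T^{-3}$ rate then costs $(d/\varepsilon^2)^{1/3}$ calls, which is never less than $\min\{1/\varepsilon,d\}$. The new ingredient is that (4) renews the covering property. Each phase can therefore use the norm defined by its own starting point.

## 4 Theoretical Analysis

We first state the guarantee for CAL.

**Theorem 4.1 (Upper bound).** In either model, for $0<\varepsilon\le L$, CAL deterministically returns $\hat x$ with $f(\hat x)\le f^*+\varepsilon$ after
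$$O\Big(\Big(\frac{dL}{\varepsilon}\Big)^{1/3}\log^{4/3}\frac{2dL}{\varepsilon}\Big)$$
oracle calls.

**Remark 4.2.** The error after $T$ calls is $\tilde O(Ld/T^3)$. This improves on the classical rate once $T$ exceeds $\sqrt d$ by logarithmic factors. For example, at $\varepsilon=L/d$, both classical bounds of Section 2 give $\tilde O(d)$ calls, while CAL uses $\tilde O(d^{2/3})$.

The next theorem shows that neither the exponent nor the dependence on the dimension can be improved.

**Theorem 4.3 (Lower bound).** There is an absolute constant $c_1>0$ such that the following holds in either model. Let $1\le T\le10^{-6}d$. For every randomized algorithm with at most $T$ queries, there is an instance on which, with probability at least $1/2$,
$$f(\hat x)-f^*\ge c_1L\min\Big\{1,\ \frac1T\log\Big(1+\frac d{T^2}\Big)\Big\}.$$
In the gradient model, the instance has $\Psi=0$.

**Remark 4.4.** For $d\asymp T^2$, this is the rate of Aguirre and Ostrovskii (2026). For smaller $d$ it is $\Omega(Ld/T^3)$, and for larger $d$ it gains a logarithmic factor. Theorem 4.1 shows that their condition $d=\Omega(T^2)$ is necessary up to logarithms.

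Combining the two theorems with the classical bounds gives the complexity in every dimension.

**Corollary 4.5.** There is an absolute constant $c_0>0$ such that the following holds in either model. Let $0<\varepsilon\le c_0L$ and $\mathcal T=\min\{L/\varepsilon,(dL/\varepsilon)^{1/3},d\}$. Then
$$N(d,\varepsilon)=\Omega(\mathcal T)\qquad\text{and}\qquad N(d,\varepsilon)=O\big(\mathcal T\log^{4/3}(2dL/\varepsilon)\big).$$
If moreover $d\ge(L/\varepsilon)^3$, then $N(d,\varepsilon)=\Theta(L\log d/\varepsilon)$.

## 5 Conclusions and Future Work

We determined, up to logarithmic factors, the complexity of convex minimization on the simplex with an entropy-smooth gradient oracle or a KL proximal oracle. In both models, polynomial acceleration is impossible for about $\sqrt d$ steps. The optimal error then falls as $d/T^3$ until cutting planes take over. The corresponding question for density matrices and the von Neumann entropy is not addressed here.

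**Limitation.** Our results count oracle calls. The selector (4) is a Gaussian average of solutions of concave programs, so a step of CAL costs much more than a multiplicative update. We make no claim about running time or practical performance. In the cubic regime, a factor $\log^{4/3}(2dL/\varepsilon)$ remains between the bounds.

## Appendix A. Related Work

### A.1 Acceleration with Bregman Divergences

Entropic methods can be accelerated when the objective is smooth in a fixed norm (Auslender and Teboulle, 2006). Condition (1) is weaker than $\ell_1$-smoothness, since it allows the curvature to diverge at the boundary.

Hanzely et al. (2021) and Yan and He (2020) obtain faster rates under triangle scaling conditions, which give no uniform improvement for the KL divergence. Adaptive methods continue this line (Scieur, 2026; Yamashita et al., 2026). The latter attain $O(T^{-2})$ when certain parameters remain bounded along the trajectory. Theorem 4.1 needs no such condition.

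The closest lower bounds are those of Dragomir et al. (2022) and Aguirre and Ostrovskii (2026). Our hard instances smooth a maximum of hidden affine functions by an envelope, as in Guzmán and Nemirovski (2015). We do not claim the use of a KL envelope as new; see Bauschke et al. (2018) and Aguirre and Ostrovskii (2026). We add exponential offsets to handle randomized algorithms in low dimension, and hidden trees to obtain the logarithmic factor.

### A.2 Level Methods and Stable Selectors

Level methods are due to Lemaréchal et al. (1995), and their accelerated form to Lan (2015). Our movement estimate adapts the argument of Bubeck et al. (2020) to a regularized support function, in the spirit of the functional Steiner point of Sellke (2020). The covering inequality is the optimality condition of the analytic center (Sonnevend, 1986), relaxed by a factor of two.

As we recall, selectors with small movement were recently used by Martínez-Rubio, Bullins, Guzmán and Molina (2026) for the problem of Guzmán (2015), including the $\tilde O(T^{-3})$ rate on the $\ell_1$ ball. We claim no novelty for that fixed-norm mechanism, and we prove everything we need from it.

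## Appendix B. Proof of Main Results

Throughout the proofs, $L=1$.

### B.1 Proof of Theorem 4.1

The first lemma verifies the framework of Section 3.1. The second gives the two properties of the selector.

**Lemma B.1.** In both Examples 3.1 and 3.2, the following hold.

(a) The triple $(x_0,w_0,V_0)$ is a state, and $V_0-2\log d\le f^*$. The set $Q$ is compact, convex and covered by $x_0$. Every $u\in Q$ satisfies $u\ge\kappa x_0$ and $\sum_iu_i\le2$.

(b) There is $u^*\in Q$ such that $a_y(u^*)\le f^*+\varepsilon/2$ for every cut $a_y$.

(c) Every proposal $(x',w',V')$ made from a state is a state, and $x'\ge y'$.

**Lemma B.2.** Let $Q\supseteq K_0\supseteq\dots\supseteq K_j$ be nonempty compact convex sets, and suppose that $b$ covers $K_0$. Then each $S_b(K_t)$ lies in $K_t$ and covers $K_t$. Moreover,
$$\sum_{t=1}^j\|S_b(K_t)-S_b(K_{t-1})\|_b\le R_j.$$

*Proof of Theorem 4.1.* We first show that $x$ covers $K$ throughout Algorithm 1. This holds initially by Lemma B.1(a). If it holds at the start of a phase, then Lemma B.2 applies to that phase, so every $z'$ covers the current set $K$. An accepted step has $x'\ge(1-\tau)x+\tau z'$, and hence preserves covering.

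Next, consider a completed phase that starts with $V-\ell\le\Gamma$, and write $R=R_{2n}$. By Lemma B.2, fewer than $n$ steps have $\|z'-z\|_b>R/n$. So at least $n$ steps are accepted.

Each accepted step has $x'\ge(1-\tau)x$. Hence every query in the phase satisfies
$$y\ge(1-\tau)^{2n}b\ge b/4.$$
Since $z'\in K$, we also have $a_y(z')\le\ell$. For an accepted step, (3) therefore gives
$$V'-\ell\le(1-\tau)(V-\ell)+\frac{4\tau^2R^2}{n^2}\le(1-\tau)(V-\ell)+\frac{\tau\Gamma}{8},$$
where the last inequality uses $4\tau R^2/n^2=2R^2/n^3\le\Gamma/8$. After at least $n$ such steps,
$$V-\ell\le e^{-1/2}\Gamma+\Gamma/8\le3\Gamma/4.$$

Every level used by Algorithm 2 is at least $V_0-2\log d$, so $V-\ell\le\Gamma$ holds before the first phase. Consequently, a point $w$ returned by Test$(\ell,\delta)$ satisfies $f(w)\le V\le\ell+\delta$. If the test returns "too low", then some cut has removed $u^*$, and Lemma B.1(b) gives $\ell<f^*+\varepsilon/2$.

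It follows that Algorithm 2 maintains
$$m\le f^*+\varepsilon/2\qquad\text{and}\qquad f(\hat x)\le m+\gamma.$$
At termination $\gamma\le\varepsilon/2$, so $f(\hat x)\le f^*+\varepsilon$.

It remains to count queries. Let $\Lambda=\log(2d/\varepsilon)$. Every phase has $\varepsilon/8<\Gamma\le2\log d$, and $R_{2n}^2=O(d\Lambda^3\log(4n))$. Therefore $n=O((d\Lambda^4/\Gamma)^{1/3})$. Summing over the geometric sequence of values of $\Gamma$, one test costs $O((d\Lambda^4/\gamma)^{1/3})$ queries. Summing over $\gamma$ gives $O((d\Lambda^4/\varepsilon)^{1/3})$. ∎

### B.2 Proof of Theorem 4.3

The following lemma lets us treat both oracles at once. For $0<c\le1/12$, put $\theta=3c$ and
$$\mathcal B(y)=\{x:|x_i-y_i|<\theta y_i\text{ for all }i\}.$$

**Lemma B.3.** Let $\phi$ be the maximum of finitely many affine functions $a$ on $\mathbb R^d$, called pieces, each with $\|\nabla a\|_\infty\le c$. In either model, one can associate with $\phi$ an instance $f_\phi$ such that:

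(a) If two such functions $\phi,\phi'$ agree on $\mathcal B(y)$, then $f_\phi$ and $f_{\phi'}$ give the same oracle answer at $y$.

(b) For every $y\in\Delta$ and every piece $a$,
$$a(y)-\theta\sum_i|\nabla_ia|\,y_i\le f_\phi(y)\le\phi(y).$$

The pieces will have random offsets with the following properties.

**Lemma B.4.** Let $k\ge1$ and $M\ge10^4k$ be integers. Put $\sigma=1/(8000k)$ and $\rho=8\cdot10^5k^2/M$. Let $E_1,\dots,E_M$ be independent exponential variables of rate $\rho$. With probability at least $0.87$,
$$\sum_j(4\sigma-E_j)_+\le1\qquad\text{and}\qquad\#\{j:E_j\le\sigma\}>30k.\tag{5}$$

*Proof of Theorem 4.3.* By averaging, it suffices to give a random instance on which every deterministic algorithm has the stated error with probability at least $1/2$.

In each of the two cases below, a referee announces enough of the instance to determine every oracle answer. The queries and the output are then functions of the announcements. An index is *open* once its offset has been announced. The announcements will restrict the unopened offsets only through separate lower bounds. By memorylessness, we then have:

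> (M) Given the announcements so far, the unopened offsets are independent, and each has density at most $\rho$.

**Case 1: $d<8^9T^2$.** Apply Lemma B.4 with $k=T$ and $M=d$. Then $\rho=8\cdot10^5T^2/d\le T$. Set
$$c=\min\Big\{\frac1{12},\frac1{6\rho}\Big\},\qquad\phi(x)=c\max_i(-x_i-E_i).$$

On a query $y$, let $s=\min_j\{E_j+(1+\theta)y_j\}$. The referee opens every $i$ with $E_i+(1-\theta)y_i\le s$. An index attaining $s$ is then open, so the announcements determine $s$. They say exactly that $E_i>s-(1-\theta)y_i$ for each unopened $i$, which preserves (M).

On $\mathcal B(y)$, the piece attaining $s$ dominates all unopened pieces. By Lemma B.3(a), the open pieces determine the oracle answer.

We now bound the number of indices opened by one query. Let $s_{-i}$ be the minimum defining $s$ with $i$ omitted. An unopened index $i$ is opened exactly when $E_i+(1-\theta)y_i\le s_{-i}$. Given the past, (M) bounds the probability of this event by
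$$\Pr\big[E_i+(1+\theta)y_i\le s_{-i}\big]+2\theta\rho y_i.$$
The events in the first term are disjoint for different $i$, up to null sets. Thus a query opens at most $1+2\theta\rho\le2$ indices in expectation.

The output $\hat x$ has at most $1/\sigma$ coordinates larger than $\sigma$. By (M), the expected number of these that are unopened and have $E_i\le\sigma$ is at most $\rho\le T$. Hence the set
$$\{i:\ E_i\le\sigma,\text{ and either }i\text{ is open or }\hat x_i>\sigma\}$$
has expected size at most $3T$. By Markov's inequality and Lemma B.4, with probability at least $0.77$ this set has size at most $30T$ and (5) holds.

On this event, some $i$ has $E_i\le\sigma$ and $\hat x_i\le\sigma$. Lemma B.3(b) then gives $f_\phi(\hat x)\ge-3c\sigma$. By (5), there is also $x\in\Delta$ with $x_j\ge(4\sigma-E_j)_+$ for all $j$, so $f_\phi^*\le-4c\sigma$. The error is therefore at least
$$c\sigma=\Omega\big(\min\{1/T,\ d/T^3\}\big).$$
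Since $d/T^2<8^9$, this is $\Omega(T^{-1}\log(1+d/T^2))$.

**Case 2: $d\ge8^9T^2$.** Set
$$h=\min\{T,\lfloor\log_8(d/T^2)\rfloor-8\}\ge1,\qquad k=\lceil T/h\rceil,\qquad M=8\cdot10^5k^2h.$$
Lemma B.4 applies with $\rho=1/h$. Since $k\le2T/h$, we have $M\le8^8T^2$, and so $M8^h\le d$.

Choose $M$ disjoint cells $C_1,\dots,C_M$ of $8^h$ coordinates each. View each cell as the set of leaves of an $8$-ary tree of depth $h$, and independently choose a uniform secret leaf in each. Let $C_{j,t}$ be the set of leaves below the depth-$t$ ancestor of the secret leaf of $C_j$, so that $C_{j,0}=C_j$. Write $x(A)=\sum_{i\in A}x_i$. With $c=1/12$ and $\theta=1/4$, define
$$a_{j,t}(x)=c\big(x(C_{j,t-1})-2x(C_{j,t})-E_j\big),\qquad\phi=\max_{j\le M,\ 1\le t\le h}a_{j,t}.$$

We treat the output as query number $T+1$. The referee maintains a current cell $q$ and handles a query $y$ as follows.

1. If there is no current cell, or if all its sets have been announced, open the unopened cell with the smallest offset and make it current. If no unopened cell remains, the whole instance is known and the referee stops.
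2. Announce the next set $C_{q,t}$ of the current cell. If $y(C_{q,t})>y(C_{q,t-1})/5$, return to step 1.
3. Open every unopened cell $j$ with $E_j\le E_q+\frac54y(C_j)$, and announce its secret leaf.

These rules preserve (M). The unannounced branches of the secret paths remain independent and uniform.

We check that the announced pieces determine the oracle answer. After step 3, every $x\in\mathcal B(y)$ satisfies
$$x(C_{q,t-1})\ge\tfrac34\,y(C_{q,t-1})\ge3\,x(C_{q,t}).$$
Consequently,
$$a_{q,t}(x)\ge c\big(x(C_{q,t})-E_q\big)\ge-cE_q.$$
Every deeper piece of cell $q$ is at most $c(x(C_{q,t})-E_q)$. Every piece of an unopened cell $j$ is at most $c(\frac54y(C_j)-E_j)<-cE_q$. So $a_{q,t}$ dominates all unannounced pieces on $\mathcal B(y)$, and Lemma B.3(a) applies.

Next we count the open cells. At most four of the eight children of a node carry more than a fifth of its mass. Thus each execution of step 2 proceeds to step 3 with conditional probability at least $1/2$. In expectation, step 2 is executed at most $2(T+1)\le4T$ times.

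A current cell is replaced only after $h$ executions of step 2. By (M), step 3 opens at most $\frac54\rho$ cells per query in expectation. The expected number of open cells at the end is therefore at most
$$1+\frac{4T}h+\frac{5(T+1)}{4h}\le7.5k.$$
With probability at least $0.87-0.25>1/2$, fewer than $30k$ cells are open and (5) holds.

On this event, some cell with offset at most $\sigma$ is never opened. So the referee never stops, and the last current cell has $E_q\le\sigma$. Apply Lemma B.3(b) to the last piece $a_{q,t}$ announced in step 2. This gives
$$f_\phi(\hat x)\ge c\big(\tfrac35-\tfrac14\big)\hat x(C_{q,t-1})-cE_q\ge-c\sigma.$$

On the other hand, (5) gives a point of $\Delta$ supported on the secret leaves, with mass at least $(4\sigma-E_j)_+$ on the $j$th. Every piece is at most $-4c\sigma$ at that point. The error is therefore at least $3c\sigma=\Omega(h/T)$. Finally, $h=\Omega(\min\{T,\log(1+d/T^2)\})$, which proves the theorem. ∎

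### B.3 Proof of Corollary 4.5

*Proof.* Section 2 and Theorem 4.1 give the upper bounds for the first two terms of $\mathcal T$. For the third, we apply the center of gravity method on $Q$ with accuracy $\varepsilon/2$.

In the gradient model, Appendix C.1 shows that $f$ has oscillation at most $2\log d$ on $Q$ and that $f(u^*)\le f^*+\varepsilon/2$.

In the proximal model, we use the convex function $F(y)=\min_{w\in\Delta}\{f(w)+\mathrm{KL}(w\|y)\}$. On $Q$ it satisfies
$$f^*\le F\le f^*+\log(d/\kappa)+\kappa,\qquad F(x^*+\kappa\nu)\le f^*+\kappa.$$
One query gives $F(y)$ and a point $p$ with $f(p)\le F(y)$. It also gives the subgradient $1-p/y$, because inequality (7) below holds with equality at $(w,x)=(p,y)$. In both models, $O(d\log(2d/\varepsilon))$ queries suffice.

For the lower bounds, steep linear objectives show that $N(d,\varepsilon)\ge1$. Take $c_0<\min\{1,c_1\}$, and let $c'>0$ be a sufficiently small absolute constant. Since $\log(1+t)\ge\frac12\min\{1,t\}$, the error in Theorem 4.3 exceeds $\varepsilon$ whenever $1\le T\le c'\mathcal T$.

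Now suppose $d\ge\varepsilon^{-3}$ and $1\le T\le c'\log d/\varepsilon$. Then $T\le10^{-6}d$ and $d/T^2\ge d^{1/6}$, so the error again exceeds $\varepsilon$. The matching upper bound is the classical one. ∎

## Appendix C. Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

*Proof.* **Gradient model.** By convexity and (1), $a_\nu\le f\le a_\nu+\log d$ on $\Delta$. Hence $m_0\le f^*\le m_0+\log d$ and $x^*\in Q_0$. Also $m_0\le f\le V_0$ on $Q_0$.

The compact convex set $Q_0$ meets $\Delta^\circ$: move slightly from a minimizer of $a_\nu$ toward an interior point where $\Psi$ is finite. So $x_0>0$. Its optimality condition is $\sum_i(u_i-x_{0,i})/x_{0,i}\le0$ for all $u\in Q_0$. Since $Q\subseteq Q_0$, this proves (a).

For (b), let $u^*=(1-\kappa)x^*+\kappa x_0$. Then
$$a_y(u^*)\le f(u^*)\le f^*+2\kappa\log d=f^*+\varepsilon/2.$$

For (c), we use (1), the convexity of $a_y$, and $a_y(x)\le f(x)\le V$ to get
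$$f(y')\le a_y(y')+\mathrm{KL}(y'\|y)\le(1-\tau)V+\tau a_y(z')+\tau^2\|z'-z\|_y^2.$$

**Proximal model.** We have $V_0\le f^*+\mathrm{KL}(x^*\|\nu)\le f^*+\log d$. The rest of (a) follows directly from $Q=\Delta+\kappa\nu$.

Put $\beta=f(p)+\langle\log r,p\rangle$. Then (2) reads
$$f(u)\ge\beta-\langle\log r,u\rangle\qquad(u\in\Delta).\tag{6}$$
The function $\omega$ satisfies $1-t\le\omega(t)\le\min\{1,-\log t\}$. So $u^*=x^*+\kappa\nu$ has $a_y(u^*)\le f^*+\kappa$, which proves (b).

For any $w\in\Delta$ and $x>0$, inequality (6) also gives
$$f(w)+\mathrm{KL}(w\|x)\ge\beta+\mathrm{KL}(w\|rx)+\langle1-r,x\rangle\ge\beta+\langle1-r,x\rangle.\tag{7}$$
Apply this to the current state and substitute into (3). We obtain
$$V'\ge f(p)+\sum_i\Big[p_i\log r_i+(1-r_i)(1-\tau)x_i+\omega(r_i)\tau z_i'+\frac{(y_i'-y_i)^2}{y_i}\Big].$$

It suffices to show that the $i$th summand is at least $\mathrm{KL}(p_i\|\max\{y_i',p_i\})$. Divide by $y_i$, and write $r=r_i$, $s=y_i'/y_i$ and $\alpha=(1-\tau)x_i/y_i$. Then $0\le\alpha\le\min\{1,s\}$, and the claim becomes
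$$H:=r\log r+(1-r)\alpha+\omega(r)(s-\alpha)+(s-1)^2\ \ge\ \mathrm{KL}(r\|\max\{s,r\}).$$
Since $\omega(r)\ge1-r$, we always have
$$H\ge r\log r+(1-r)s+(s-1)^2.\tag{8}$$
There are three cases.

*Case $r\le s$.* By (8),
$$H-\mathrm{KL}(r\|s)\ge(s-1)^2-r(s-1-\log s)\ge(s-1)^2-s(s-1-\log s)\ge0,$$
where the last step uses $\log s\ge1-1/s$.

*Case $r>s$ and $s\le1$.* We need $H\ge0$. The right side of (8) is minimized at $r=e^{s-1}$, where it equals $s-e^{s-1}+(s-1)^2$. This is nonnegative because $e^t\le1+t+t^2$ for $t\le0$.

*Case $r>s>1$.* Again we need $H\ge0$. As $H$ is nonincreasing in $\alpha$ and $\alpha\le1$,
$$H\ge r\log r+1-r-(s-1)\log r+(s-1)^2.$$
For $r\ge s$, the derivative of the right side in $r$ is $\log r-(s-1)/r\ge\log r-1+1/r\ge0$. Its value at $r=s$ is
$$\log s+1-s+(s-1)^2\ge(s-1)^2(1-1/s)\ge0.$$
This proves (c). ∎

### C.2 Proof of Lemma B.2

*Proof.* Let $g_1,\dots,g_j$ be standard normal variables, not necessarily independent. Jensen's inequality and $\mathbb Ee^{g_t^2/4}=\sqrt2$ give
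$$\mathbb E\max_{t\le j}g_t^2\le4\log(2j).\tag{9}$$

For $u\in K_0$, the Cauchy–Schwarz inequality and the covering property give
$$\sum_i\frac{u_i}{\sqrt{b_i}}\le\Big(\sum_iu_i\Big)^{1/2}\Big(\sum_i\frac{u_i}{b_i}\Big)^{1/2}\le2\sqrt d.$$
So the linear term in (4) has oscillation at most $Z=4\sqrt d\,\|\xi\|_\infty$ on $K_0$. By (9), $(\mathbb EZ^2)^{1/2}\le W$.

Let $\Phi_t(\xi)$ be the maximum in (4) over $K_t$, and let $u^t(\xi)$ be the unique maximizer. By convexity, $S_b(K_t)=\mathbb Eu^t(\xi)$ lies in $K_t$.

For $v\in K_t$, the optimality condition of $u^t$ is
$$\sum_i\Big(\frac{\xi_i}{\sqrt{b_i}}+\frac W{d\,u^t_i}\Big)(v_i-u^t_i)\le0.$$
It implies $\sum_iv_i/u^t_i\le d+dZ/W$. Taking expectations and applying Jensen's inequality gives $\sum_iv_i/S_b(K_t)_i\le2d$. This is the covering property.

For the movement bound, note that $\Phi_t$ is Lipschitz with gradient $u^t(\xi)/\sqrt b$. Gaussian integration by parts yields
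$$S_b(K_t)/\sqrt b=\mathbb E[\xi\,\Phi_t(\xi)].$$
Let $v_t$ be a Euclidean unit vector in the direction of $(S_b(K_{t-1})-S_b(K_t))/\sqrt b$. These vectors do not depend on $\xi$. The sets are nested, so $\Phi_{t-1}\ge\Phi_t$ pointwise. Therefore
$$\sum_{t=1}^j\|S_b(K_{t-1})-S_b(K_t)\|_b=\mathbb E\sum_{t=1}^j\langle v_t,\xi\rangle(\Phi_{t-1}-\Phi_t)\le\mathbb E\Big[\max_{t\le j}|\langle v_t,\xi\rangle|\,(\Phi_0-\Phi_j)\Big].$$

By Lemma B.1(a) and the concavity of the logarithm, every $u\in Q$ satisfies
$$d\log\kappa\le\sum_i\log(u_i/x_{0,i})\le d\log2.$$
Hence $\Phi_0-\Phi_j\le Z+W\log(2/\kappa)$. By the Cauchy–Schwarz inequality and (9), the total movement is at most
$$2\sqrt{\log(2j)}\cdot W\big(1+\log(2/\kappa)\big)=R_j.$$
∎

### C.3 Proof of Lemma B.3

*Proof.* **Proximal model.** Let $f_\phi$ be the restriction of $\phi$ to $\Delta$. Then (b) is immediate. The answer at $y$ satisfies $p_i\propto y_ie^{-s_i}$ for some $s\in\partial\phi(p)$. Thus $e^{-2c}\le p_i/y_i\le e^{2c}$, and $p\in\mathcal B(y)$.

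Suppose $\phi'$ agrees with $\phi$ on this open set. Then $p$ is a local minimizer of the strictly convex proximal objective for $\phi'$, and hence its unique minimizer. This proves (a).

**Gradient model.** For $y>0$, define
$$f_\phi(y)=\min_{x>0}\{\phi(x)+\mathrm{KL}(y\|x)\}.$$
This function is convex because KL is jointly convex. The objective is strictly convex in $x$ and diverges at the boundary of the orthant. It also diverges at infinity, since $c<1$.

Its unique minimizer satisfies $x_i=y_i/(1+s_i)$ for some $s\in\partial\phi(x)$, so $x\in\mathcal B(y)$. For every $u>0$,
$$f_\phi(u)\le\phi(x)+\mathrm{KL}(u\|x)=f_\phi(y)+\langle\log(y/x),u-y\rangle+\mathrm{KL}(u\|y).$$
A convex function that is touched from above by a differentiable function is differentiable at the point of contact. Hence $\nabla f_\phi(y)=\log(y/x)$. This gradient is bounded, so $f_\phi$ extends continuously to $\Delta$, and it satisfies (1).

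Part (a) follows from local optimality, as in the proximal model. For (b), the choice $x=y$ gives the upper bound. The lower bound follows from $f_\phi(y)\ge\phi(x)\ge a(x)$ and $x\in\mathcal B(y)$. Both bounds extend to the boundary of $\Delta$ by continuity. ∎

### C.4 Proof of Lemma B.4

*Proof.* We have $M\rho\sigma=100k$ and $\rho\sigma\le0.01$. The sum in (5) has mean at most $8M\rho\sigma^2=0.1$, so it exceeds $1$ with probability at most $0.1$.

The count in (5) is binomial with mean $M(1-e^{-\rho\sigma})\in[99k,100k]$. By Chebyshev's inequality, it is at most $30k$ with probability at most $100k/(69k)^2<0.03$. A union bound finishes the proof. ∎

## References

- Aguirre, J. M. and Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
- Auslender, A. and Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*
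- Bauschke, H. H., Bolte, J. and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*
- Bauschke, H. H., Dao, M. N. and Lindstrom, S. B. (2018). Regularizing with Bregman–Moreau envelopes. *SIAM J. Optim.*
- Birnbaum, B., Devanur, N. R. and Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. *EC*.
- Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y. and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*
- Dragomir, R.-A. (2021). *Bregman Gradient Methods for Relatively-Smooth Optimization*. PhD thesis.
- Dragomir, R.-A., Taylor, A. B., d'Aspremont, A. and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
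- Güler, O. (1992). New proximal point algorithms for convex minimization. *SIAM J. Optim.*
- Guzmán, C. (2015). Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *COLT*.
- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Hanzely, F., Richtárik, P. and Xiao, L. (2021). Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*
- Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*
- Lemaréchal, C., Nemirovskii, A. and Nesterov, Y. (1995). New variants of bundle methods. *Math. Program.*
- Lu, H., Freund, R. M. and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
- Martínez-Rubio, D., Bullins, B., Guzmán, C. and Molina, M. (2026). Preprints on first-order oracle complexity in nondual settings (cited from memory).
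- Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*
- Scieur, D. (2026). ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741.
- Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.
- Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. *System Modelling and Optimization*.
- Yamashita, Y., Takahashi, S. and Takeda, A. (2026). Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773.
- Yan, S. and He, N. (2020). Bregman augmented Lagrangian and its acceleration. Preprint.
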